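# Sharp Order Barriers for Positive and Conservative Quadratic Schemes for the Inelastic Boltzmann Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier spectral methods, discrete velocity models and spectral networks such as FourierSpecNet all replace the Boltzmann collision operator by a quadratic map of the grid values. We determine how accurate such a map can be for inelastic collisions if it preserves nonnegativity, conserves mass and momentum, and does not create energy. We consider Schwartz data and cutoff power-law kernels, from Maxwellian molecules to hard spheres, in dimension $d=2$ or $3$.

On the cubic grid in three dimensions, the supremum of the attainable orders is $4\mu/(\mu-1)$, where $\mu$ is the irrationality exponent of the restitution coefficient $e$. It is infinite for rational $e$, equals $8$ for almost every $e$, and equals $4$ for Liouville numbers. On any geometrically growing sequence of grids chosen independently of $e$, the error with $P$ nodes is at least $P^{-4-o(1)}$ for almost every $e$. The exponent $4$ is sharp: for each $0<e<1$, almost every lattice has optimal order $4d$. For velocity-dependent restitution of viscoelastic type, the order on the cubic grid is at most $8$.

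## 1. Introduction

### 1.1. Motivation and main results

A deterministic Boltzmann solver should be accurate, and it should respect the sign of the distribution and the balance laws of the collisions. Fourier spectral methods have infinite order but do not preserve positivity. Discrete velocity models preserve the physical structure, but they must place every collision on the grid.

Lee, Jung, Lim and Hwang [14] proposed to learn the weights of the fast spectral method. Their FourierSpecNet has the form
$$
\hat Q^{nn}_k=\sum_{t=1}^M\gamma_t(k)\,\big((\alpha_t\hat f)*(\beta_t\hat f)\big)_k. \tag{1.1}
$$
They apply it to elastic and inelastic collisions and check the physical moments numerically. This raises a basic question: can the weights be chosen so that the physical properties hold exactly and spectral accuracy is retained?

Their analysis also contains an unusual hypothesis. The decay of the kernel modes is proved for rational restitution coefficients only. In that lemma the hypothesis can be removed, by bounding the Bessel or sinc factor with the smaller argument by one. We show that for the question above the arithmetic of $e$ is decisive.

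Call a quadratic scheme *admissible* if it preserves nonnegativity, conserves mass and momentum, and does not increase energy. For the kernels (1.3) and Schwartz data, our contributions are the following.

- **Exact order on the cubic grid.** In three dimensions, the supremum of the orders of admissible schemes is $4\mu(e)/(\mu(e)-1)$. In two dimensions this is an upper bound, with equality for rational $e$ and for almost every $e$. In both dimensions, infinite order is possible if and only if $e$ is rational.
- **A barrier for arbitrary grids.** On geometrically growing grids that do not depend on $e$, the error with $P$ nodes is at least $P^{-4-o(1)}$ for almost every $e$. Generic lattices attain this exponent. For almost every $e$ in three dimensions, they therefore have optimal order $12$, against $8$ for the cubic grid.
- **Velocity-dependent restitution.** For a class of nonconstant laws that includes the viscoelastic one, the order on the cubic grid is at most $8$.
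- **Networks and solutions.** The barriers apply to every admissible network (1.1), whatever its rank, bandwidth and weights. Our schemes on the cubic grid are networks of rank $O(h^{-\varepsilon})$, where $h$ is the mesh size. Their solutions converge at the stated orders on bounded time intervals.

### 1.2. The inelastic Boltzmann equation

Let $d\in\{2,3\}$ and $e\in[0,1]$, and put
$$
\vartheta=\frac{2}{1+e}\in[1,2].
$$
For a relative velocity $q=v_*-v$ and an impact direction $\omega\in S^{d-1}$, write
$$
x=(q\cdot\omega)\omega,\qquad y=q-x,\qquad z=x/\vartheta .
$$
A collision sends $(v,v_*)$ to $(v+z,v_*-z)$. The space-homogeneous equation is $\partial_tf=Q(f,f)$, where
$$
Q(f,f)(v)=\int_{S^{d-1}}\int_{\mathbb R^d}b(q,\omega)\big[f(v-z)f(v-z+q)-f(v)f(v+q)\big]\,dq\,d\omega . \tag{1.2}
$$
Throughout the paper,
$$
b(q,\omega)=C_b\,|q|^{a_1}\big(|x|/|q|\big)^{a_2},\qquad C_b>0,\quad 0\le a_1\le1,\quad a_2\ge0. \tag{1.3}
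$$
The variable hard sphere model corresponds to $a_2=d-2$, with $a_1=0$ for Maxwellian molecules and $a_1=1$ for hard spheres.

We write $B_R$ for the closed ball of radius $R$ about the origin, $\langle v\rangle=(1+|v|^2)^{1/2}$, and $\mathcal S$ for the Schwartz space.

### 1.3. Physical properties and admissible schemes

A *grid* is a finite set $\Lambda\subset\mathbb R^d$ with quadrature weights $\rho_v>0$. A *quadratic scheme* is a map
$$
\mathcal Q(f)(v)=\sum_{u,u_*\in\Lambda}W_v(u,u_*)f(u)f(u_*),\qquad v\in\Lambda,
$$
with real coefficients that are symmetric in $u,u_*$. It is *admissible* if the following hold for every $f\ge0$:

- **(A1)** $\mathcal Q(f)(v)\ge0$ whenever $f(v)=0$;
- **(A2)** $\sum_v\rho_v\mathcal Q(f)(v)\,(1,v)=0$ and $\sum_v\rho_v\mathcal Q(f)(v)|v|^2\le0$.

Condition (A1) is equivalent to the preservation of nonnegativity by $\dot f=\mathcal Q(f)$. We assume neither translation invariance nor that the scheme is built from collisions. The error is denoted by
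$$
E(f)(v)=\mathcal Q(f|_\Lambda)(v)-Q(f,f)(v).
$$

### 1.4. Related works

The Fourier spectral method and its fast versions are developed in [21, 17, 8], and for inelastic collisions in [7, 12]. For elastic collisions, Cai, Fan and Ying [6] obtain positivity and an entropy inequality by filtering, at the price of spectral accuracy. Learned operators with structural constraints are studied in [24].

The consistency of elastic discrete velocity models was proved by Palczewski, Schneider and Bobylev [19] using the distribution of lattice points on spheres. Panferov and Heintz [20] proved it using Carleman's representation. Mouhot, Pareschi and Rey [18] wrote such models as sums of convolutions. Brechtken and Sasse [4] constructed elastic models of high order, and we make no claim of novelty for $e=1$. Rational mass ratios play a familiar role in discrete velocity models for mixtures [3]. We do not know of an earlier order barrier for the inelastic equation.

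The model for our barrier is Godunov's theorem on monotone linear schemes [10]. Arithmetic restrictions on positive stencils are known for elliptic equations [16, 13].

Our constructions borrow three techniques. Positive cubature weights are obtained by duality, as in Mhaskar, Narcowich and Ward [15]. The square grid is treated by the second moment method of metric number theory [11]. Generic lattices are treated by comparing slabs of different widths, as in Roth's work on Heilbronn's problem [22]; see [2] for related results on generic quadratic forms.

### 1.5. Outline of the paper

Section 2 states the results on the optimal order. Section 3 proves the barriers, and Section 4 constructs schemes that match them. Section 5 treats the time-dependent problem, and Section 6 concludes. The appendices contain the density estimate for generic lattices and the existence of smooth solutions.

## 2. The optimal order of an admissible scheme

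Let $\Gamma\subset\mathbb R^d$ be a lattice. Suppose that for each small $h>0$ we are given an admissible scheme on a grid $\Lambda_h$ with $h\Gamma\cap B_1\subset\Lambda_h\subset h\Gamma$. This family has *order $p$* if
$$
\max_{v\in\Lambda_h}|E(f)(v)|=O(h^p)\qquad\text{for every nonnegative }f\in\mathcal S .
$$
Let $p^*(e,\Gamma)$ be the supremum of the orders of all such families.

The irrationality exponent $\mu(e)$ is the supremum of the numbers $\mu'$ for which $0<|e-a/r|\le r^{-\mu'}$ has infinitely many solutions $a\in\mathbb Z$, $r\in\mathbb N$. It equals $1$ for rational $e$ and is at least $2$ otherwise. It equals $2$ for almost every $e$ and for every algebraic irrational, and it is infinite for Liouville numbers [5]. It is invariant under rational Möbius maps, so $\mu(\vartheta)=\mu(e)$. Put
$$
\sigma(e)=\frac{\mu(e)}{\mu(e)-1},
$$
with $\sigma=\infty$ when $\mu=1$ and $\sigma=1$ when $\mu=\infty$.

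**Theorem 2.1 (Cubic grids).** *Let $e\in[0,1]$.*

1. *If $d=3$, then $p^*(e,\mathbb Z^3)=4\sigma(e)$.*
2. *If $d=2$, then $4\le p^*(e,\mathbb Z^2)\le4\sigma(e)$. Moreover, $p^*(e,\mathbb Z^2)=\infty$ for rational $e$, and $p^*(e,\mathbb Z^2)=8$ for almost every $e$.*

Up to a rotation, every lattice has the form $\mathsf G^{1/2}\mathbb Z^d$ with $\mathsf G$ positive definite. "Almost every lattice" refers to Lebesgue measure on the matrices $\mathsf G$.

**Theorem 2.2 (Other grids).**

1. *There is a finite set $\mathcal F$ of nonnegative functions in $C_c^\infty(\mathbb R^d)$ with the following property. Let $\Lambda_1,\Lambda_2,\dots$ be any grids that meet $B_1$ and satisfy $|\Lambda_j|\ge2^j$. For almost every $e$, every $\varepsilon>0$ and all large $j$, every admissible scheme on $\Lambda_j$ satisfies*
$$
\max_{f\in\mathcal F}\max_{v\in\Lambda_j}|E(f)(v)|\ge|\Lambda_j|^{-4-\varepsilon}.
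$$
2. *For every $e\in(0,1)$, almost every lattice $\Gamma$ satisfies $p^*(e,\Gamma)=4d$. The exponent $4$ in part 1 cannot be replaced by a smaller one.*

Formula (1.2) also makes sense when $e$ depends on the impact speed $|x|$.

**Theorem 2.3 (Velocity-dependent restitution).** *Let $e:(0,\infty)\to[0,1]$ be smooth, nonincreasing and nonconstant, and suppose that $r\,e(r)$ is nondecreasing. Then $p^*(e,\mathbb Z^d)\le8$.*

The viscoelastic law, defined by $e+a\,r^{1/5}e^{3/5}=1$ with $a>0$ (see [1]), satisfies these assumptions.

*Remark.* In Theorem 2.1, every order below the stated lower bounds is reached, for any $\varepsilon>0$, by a network (1.1) with $M=O(h^{-\varepsilon})$ terms on $O(h^{-d-\varepsilon})$ nodes. Its filters use the full band of the grid, and its input is cut off to a ball and padded with zeros.

## 3. The order barrier

Let $\mathcal A=\{2<|u|<4\}$. For a node $v\in\Lambda\cap B_1$ and $u,u_*\in\mathcal A$, put
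$$
z=v-u,\qquad q=u_*-u,\qquad w=q-\vartheta z .
$$
Then $1\le|z|\le5$ and $|w|\le18$. A particle of velocity $u$ that hits one of velocity $u_*$ can leave with velocity $v$ exactly when $z\cdot w=0$.

Let $\operatorname{gap}(v)$ be the largest $\eta\in[0,1]$ such that $|z\cdot w|\ge\eta|w|$ for all $u,u_*\in\Lambda\cap\mathcal A$. Since $z\cdot w=z\cdot q-\vartheta|z|^2$, we have
$$
\operatorname{gap}(v)\ge\frac1{18}\min\Big\{1,\ \min_{u,u_*\in\Lambda\cap\mathcal A}\Big|\frac{z\cdot q}{|z|^2}-\vartheta\Big|\Big\}. \tag{3.1}
$$

**Proposition 3.1.** *There are a finite set $\mathcal F$ of nonnegative functions in $C_c^\infty$ and a constant $c>0$, depending only on $d$ and $b$, such that every admissible scheme satisfies*
$$
\max_{f\in\mathcal F}|E(f)(v)|\ge c\,(1-e)^2\operatorname{gap}(v)^2\qquad\text{for all }v\in\Lambda\cap B_1 .
$$

The proof uses two lemmas. The first shows that (A1) and (A2) together fix the signs of the coefficients.

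**Lemma 3.2.** *For an admissible scheme, $W_v(u,u_*)\ge0$ whenever $u\ne v$ and $u_*\ne v$.*

*Proof.* Let $f$ be the indicator of the node $u$. By (A2), $\sum_v\rho_v\mathcal Q(f)(v)|v-u|^2\le0$. By (A1), every term of this sum is nonnegative. Hence $W_v(u,u)=0$ for $v\ne u$. For $u\ne u_*$, applying (A1) to the indicator of $\{u,u_*\}$ now gives $2W_v(u,u_*)\ge0$. ∎

Let $\pi_v$ be the image of $b\,dq\,d\omega$ under the map $(\omega,q)\mapsto(u,u_*)=(v-x/\vartheta,\ v-x/\vartheta+q)$. If $f(v)=0$, then $Q(f,f)(v)=\int f(u)f(u_*)\,d\pi_v$.

**Lemma 3.3.** *Let $f_1,\dots,f_J\in C_c^\infty$ be nonnegative and vanish at the node $v$. Suppose that $F(u,u_*)=\sum_{i,j}c_{ij}f_i(u)f_j(u_*)$ is nonnegative on $\Lambda\times\Lambda$. Then every admissible scheme satisfies*
$$
-\frac12\int\big[F(u,u_*)+F(u_*,u)\big]\,d\pi_v\le\Big(\sum_{i,j}|c_{ij}|\Big)\max_{i,j}|E(f_i+f_j)(v)| .
$$

*Proof.* Let $E(f,g)$ be the symmetric bilinear form associated with $E$. Polarization bounds each $|E(f_i,f_j)(v)|$ by the maximum on the right. Moreover,
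$$
\sum_{i,j}c_{ij}E(f_i,f_j)(v)=\sum_{u,u_*}W_v(u,u_*)F(u,u_*)-\frac12\int\big[F(u,u_*)+F(u_*,u)\big]\,d\pi_v .
$$
The function $F$ vanishes when $u=v$ or $u_*=v$. Hence the sum over the nodes is nonnegative by Lemma 3.2. ∎

*Proof of Proposition 3.1.* Fix a smooth $\chi\ge0$ that is positive exactly on $\mathcal A$. The products of $\chi$ with polynomials of degree at most $6$ form a space with a basis of nonnegative functions $f_i$. Let $\mathcal F=\{f_i+f_j\}$.

Write $\eta=\operatorname{gap}(v)$ and
$$
\Delta(u,u_*)=z\cdot w=-(u-v)\cdot(u_*-v)-(\vartheta-1)|u-v|^2. \tag{3.2}
$$
We apply Lemma 3.3 to
$$
F(u,u_*)=\chi(u)\chi(u_*)\big(\Delta(u,u_*)^2-\eta^2|w|^2\big)\,\Delta(u_*,u)^2 .
$$
This function is nonnegative on $\Lambda\times\Lambda$. Its polynomial factor has degree at most $6$ in each of $u$ and $u_*$, with uniformly bounded coefficients.

On the support of $\pi_v$ we have $\Delta(u,u_*)=0$ and $w=y$. There $F(u_*,u)=0$, and (3.2) gives
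$$
F(u,u_*)=-\eta^2(\vartheta-1)^2\,\Psi,\qquad \Psi=\chi(u)\chi(u_*)\,|y|^2\big(|u-v|^2-|u_*-v|^2\big)^2 .
$$

The integral $\int\Psi\,d\pi_v$ is continuous in $(v,\vartheta)\in B_1\times[1,2]$. To see that it is positive, take $|u|=5/2$ on a ray from the origin through $v$. Then $u_*=v-(\vartheta-1)(u-v)+y$, and $|u_*-y|\le5/2$. We can choose $y\perp(u-v)$ so that $3<|u_*|<4$ and $|u_*-v|\ne|u-v|$. At this point both $\Psi$ and $b$ are positive.

By compactness the integral is bounded below. Since $\vartheta-1\ge(1-e)/2$, the proposition follows. ∎

*Proof of the upper bounds in Theorem 2.1.* We may assume that $e$ is irrational. Fix $1<\mu'<\mu(e)$. There are fractions $a/r$ with $r$ arbitrarily large such that $\delta:=|\vartheta-a/r|\le r^{-\mu'}$. Since $r\delta\to0$, we can choose dyadic mesh sizes $h\to0$ such that $H=25h^{-2}$ satisfies
$$
\frac1{8r\delta}\le H\le\frac1{2r\delta}.
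$$
On $h\mathbb Z^d$, each ratio $z\cdot q/|z|^2$ in (3.1) is a fraction with denominator at most $H$. It either equals $a/r$ or differs from $a/r$ by at least $1/(rH)\ge2\delta$. In both cases its distance from $\vartheta$ is at least $\delta$.

From $r\le\delta^{-1/\mu'}$ we get $\delta\ge(8H)^{-\mu'/(\mu'-1)}$. Proposition 3.1 therefore gives an error of at least $c\,h^{4\mu'/(\mu'-1)}$ at every node in $B_1$. As $\mathcal F$ is finite, no family has order above $4\mu'/(\mu'-1)$. Let $\mu'\uparrow\mu(e)$. ∎

*Proof of Theorem 2.2(1) and of the upper bound in Theorem 2.2(2).* Fix a node $v_j\in\Lambda_j\cap B_1$. At most $|\Lambda_j|^2$ ratios occur in (3.1), and they do not depend on $e$. Thus the set of $e$ for which $\operatorname{gap}(v_j)<|\Lambda_j|^{-2-\varepsilon/3}$ has measure $O(|\Lambda_j|^{-\varepsilon/3})$. The Borel–Cantelli lemma and Proposition 3.1 give part 1.

Now fix $e$, and let $\mathsf G$ vary in a compact set of positive definite matrices. Write $(z,q)=h(\mathsf G^{1/2}\bar z,\mathsf G^{1/2}\bar q)$ and $\bar w=\bar q-\vartheta\bar z$. Only $O(h^{-2d})$ integer pairs $(\bar z,\bar q)$ can occur.

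The inequality $|z\cdot w|<\eta|w|$ implies $\bar w\neq0$ and $|\bar z\cdot\mathsf G\bar w|\le C\eta|\bar z||\bar w|$. This confines $\mathsf G$ to a slab of measure $O(\eta)$. Take $\eta=h^{2d+\varepsilon}$. By Borel–Cantelli, for almost every $\mathsf G$ and all small dyadic $h$, every node in $B_1$ has $\operatorname{gap}(v)\ge h^{2d+\varepsilon}$. Hence $p^*\le4d$. ∎

*Proof of Theorem 2.3.* The map $|x|\mapsto|z|=|x|(1+e(|x|))/2$ is a diffeomorphism of $(0,\infty)$. We may therefore regard $\vartheta$ as a smooth, nondecreasing, nonconstant function of $r=|z|$. Choose $r_0>0$ and $\lambda>1$ such that $d\vartheta/dr>0$ on $[r_0,\lambda^3r_0]$.

Let $\chi_1,\chi_2\ge0$ be smooth functions that are positive exactly on $\lambda r_0<|u|<\lambda^2r_0$ and on $\lambda^3r_0<|u|<\lambda^4r_0$, respectively. We work at $v=0$, and define $\Delta$ by (3.2) with $\vartheta=\vartheta(|u|)$.

Let $h_0$ be small and $h\in[h_0,\lambda h_0]$. For nodes $u,u_*$ with $\chi_1(u)>0$, the integer $n=|u|^2/h^2$ satisfies $r_0\le h_0\sqrt n\le\lambda^2r_0$, and
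$$
|\Delta(u,u_*)|\ge h^2\operatorname{dist}\big(n\,\vartheta(h\sqrt n),\mathbb Z\big).
$$
There are $O(h_0^{-2})$ such integers. For each of them, $h\mapsto n\,\vartheta(h\sqrt n)$ has derivative comparable to $h_0^{-3}$ on $[h_0,\lambda h_0]$. It is therefore within $c_1h_0^2$ of $\mathbb Z$ only on a set of measure $O(c_1h_0^3)$. If $c_1$ is small, some $h\in[h_0,\lambda h_0]$ avoids all these sets. For this $h$ we have $|\Delta|\ge c_2h^4$ at all the pairs of nodes considered.

Apply Lemma 3.3 to
$$
F=\chi_1(u)\chi_2(u_*)\big(\Delta(u,u_*)^2-c_2^2h^8\big)\Delta(u_*,u)^2 .
$$
This is a combination, with bounded coefficients, of products of finitely many nonnegative test functions that do not depend on $h$.

On the support of $\pi_0$ we have $F(u_*,u)=0$ and $\Delta(u_*,u)=\Theta(|u|)-\Theta(|u_*|)$, where $\Theta(r)=(\vartheta(r)-1)r^2$. This difference is nonzero wherever $\chi_1(u)\chi_2(u_*)>0$. That set has positive $\pi_0$-measure, because $u_*=-(\vartheta-1)u+y$ with $y\perp u$ arbitrary. Hence the error is at least $c\,h^8$ for arbitrarily small $h$. ∎

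## 4. Proposed schemes and their consistency

The schemes use exact collisions on the lattice whose restitution coefficients lie on both sides of $e$. The weights cancel the first-order effect of this spread, so only its square remains in the error.

### 4.1. From grid collisions to an admissible scheme

Let $R\ge2$, and let $\eta\ge0$ satisfy $[\vartheta-\eta,\vartheta+\eta]\subset[1,2]$. Put
$$
X_R=S^{d-1}\times[-R,R]^d\times[-1,1],\qquad z(\omega,q,s)=\frac{(q\cdot\omega)\omega}{\vartheta+\eta s}.
$$
A point $(\omega,q,s)\in X_R$ is a *grid collision* if both $q$ and $z(\omega,q,s)$ belong to $h\Gamma$. A subset of $X_R$ is *$\delta$-dense* if every point of $X_R$ lies within distance $\delta$ of it.

**Proposition 4.1.** *There is a constant $K$, depending only on $d$ and $b$, with the following property. If the grid collisions are $R^{-K}$-dense in $X_R$, then there is an admissible scheme on $\Lambda=h\Gamma\cap B_R$, with equal quadrature weights, of the form*
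$$
\mathcal Q(f)(v)=\sum_{j=1}^Jc_j\big[\bar f(v-z_j)\bar f(v-z_j+q_j)-\bar f(v)\bar f(v+q_j)\big],\qquad\bar f=f\mathbf 1_{B_{R/2}} . \tag{4.1}
$$
*Here $c_j\ge0$ and $J\le R^{C}$. For every $f\in\mathcal S$ and every $m$,*
$$
\max_{v\in\Lambda}|E(f)(v)|\le C_{m,f}\,(\eta^2+R^{-m}), \tag{4.2}
$$
*with a constant that is uniform on bounded subsets of $\mathcal S$. Finally,*
$$
\sum_jc_j\langle v+q_j\rangle^{-d-2}\le C\langle v\rangle\qquad(v\in\mathbb R^d). \tag{4.3}
$$

Let $d\nu=\frac12b\,d\omega\,dq\,ds$ on $X_R$, so that $\nu(X_R)\le CR^{d+1}$. Let $\Pi$ be the space of real polynomials of degree at most $\lceil R^2\rceil$ in each coordinate of $(\omega,q,s)$.

**Lemma 4.2.** *Let $K$ be large enough, depending on $d$ and $b$. Let $\{X_j\}$ be a finite measurable partition of $X_R$ such that $X_j$ lies within distance $2R^{-K}$ of a point $\zeta_j\in X_R$. Then there are weights $0\le c_j\le\frac32\nu(X_j)$ such that $\sum_jc_jF(\zeta_j)=\int F\,d\nu$ for all $F\in\Pi$.*

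*Proof.* We use Markov's inequality in $q$ and $s$, and Bernstein's inequality along great circles [23]. They show that $F\in\Pi$ has Lipschitz constant at most $CR^4\|F\|_\infty$ on $X_R$. Hence $|F|\ge\frac12\|F\|_\infty$ on a ball of radius $r=cR^{-4}$ in $X_R$.

This ball contains a set of $d\omega\,dq\,ds$-measure at least $cr^{2d}$ on which $|q\cdot\omega|\ge cr$. On that set $b\ge c\,r^{a_1}(r/R)^{a_2}$. It follows that $\|F\|_\infty\le R^C\|F\|_{L^1(\nu)}$. For large $K$ we therefore have
$$
\sum_j\int_{X_j}|F-F(\zeta_j)|\,d\nu\le\tfrac13\|F\|_{L^1(\nu)} .
$$
This gives $\|F\|_{L^1(\nu)}\le\frac32\sum_j\nu(X_j)|F(\zeta_j)|$, and then
$$
\Big|\int F\,d\nu-\sum_j\nu(X_j)F(\zeta_j)\Big|\le\frac12\sum_j\nu(X_j)|F(\zeta_j)| .
$$
By the Hahn–Banach theorem, the functional on the left equals $\sum_j\theta_j\nu(X_j)F(\zeta_j)$ for some numbers $|\theta_j|\le\frac12$. Take $c_j=(1+\theta_j)\nu(X_j)$. ∎

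*Proof of Proposition 4.1.* Take a maximal $R^{-K}$-separated set of grid collisions. It is $2R^{-K}$-dense and has at most $R^C$ points. Apply Lemma 4.2 to its Voronoi cells, and average the resulting rule with its image under $q\mapsto-q$. The averaged rule is still exact on $\Pi$. Its nodes $\zeta_j=(\omega_j,q_j,s_j)$ and weights $c_j$ define (4.1), with $z_j=z(\zeta_j)$. The bound on the weights gives (4.3), since $b\le C\langle q\rangle$.

*Admissibility.* Property (A1) is clear. The rule is invariant under $(z_j,q_j)\mapsto(-z_j,-q_j)$. Thus, for every $\phi$,
$$
\sum_{v\in h\Gamma}\mathcal Q(f)(v)\phi(v)=\frac12\sum_{v,j}c_j\bar f(v)\bar f(v+q_j)\big[\phi(v+z_j)+\phi(v+q_j-z_j)-\phi(v)-\phi(v+q_j)\big]. \tag{4.4}
$$
The bracket vanishes for $\phi=1$ and $\phi=v$. For $\phi=|v|^2$ it equals
$$
2|z_j|^2-2z_j\cdot q_j=-2(\vartheta+\eta s_j-1)|z_j|^2\le0 .
$$
The same inequality shows that collisions between points of $B_{R/2}$ stay in $B_R$. So the left side of (4.4) is a sum over $\Lambda$, and (A2) holds.

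*Accuracy.* Fix $v$, and put
$$
\Phi(\omega,q,s)=f(v-z)f(v-z+q)-f(v)f(v+q),\qquad z=z(\omega,q,s).
$$
As a function of $(\omega,q/R,s)\in[-1,1]^{2d+1}$, it has $C^m$ norm $O(R^m)$, uniformly in $v$. By Jackson's theorem [23], it lies within $O(R^m/R^{2m})$ of an element of $\Pi$ in the maximum norm. Therefore
$$
\sum_jc_j\Phi(\zeta_j)=\int_{X_R}\Phi\,d\nu+O(R^{d+1-m}).
$$
Replacing $f$ by $\bar f$ changes the sum by $O(R^{d+1-m})$.

In each product in $\Phi$, the two arguments differ by $q$. Hence $\Phi$ and its derivatives with respect to $\vartheta$ decay faster than any power of $|q|$, uniformly in $v$. We may thus extend the integral to $q\in\mathbb R^d$ at a cost $O(R^{-m})$.

The result is the average of $Q(f,f)(v)$ over the parameters $\vartheta+\eta s$, $|s|\le1$. By Taylor's formula this average equals $Q(f,f)(v)+O(\eta^2)$. Since $m$ is arbitrary, (4.2) follows. ∎

Translations are Fourier multipliers. On the cubic grid, after padding with zeros, each gain term in (4.1) is therefore one term of (1.1). The loss terms together form one more.

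### 4.2. Grid collisions on the cubic lattice

An integer vector is *primitive* if its coordinates have greatest common divisor $1$. Call a fraction $A/n\in[1,2]$, not necessarily reduced, *available* if $n=|\xi|^2$ for a primitive $\xi\in\mathbb Z^d$.

The next lemma shows that such a fraction can be realized on a mesh slightly finer than $n^{-1/2}$. This matches the denominators of size $h^{-2}$ in the barrier.

**Lemma 4.3.** *Let $A/n$ be available, and let $Z\ge1$, $\omega_0\in S^{d-1}$ and $q_0\in\mathbb R^d$. There are $\omega\in S^{d-1}$ and $q\in h\mathbb Z^d$ such that*
$$
|\omega-\omega_0|\le C/Z,\qquad|q-q_0|\le ChZ^2\sqrt n,\qquad\frac nA(q\cdot\omega)\omega\in h\mathbb Z^d,
$$
*where $C$ is absolute. The same holds for any fraction $A/n\in[1,2]$ if $C$ may depend on the fraction.*

*Proof.* Put $\omega_1=\xi/\sqrt n$ and $L=\{u\in\mathbb Z^d:u\cdot\xi\in A\mathbb Z\}$. For $u\in L$,
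$$
\frac nA(u\cdot\omega_1)\omega_1=\frac{u\cdot\xi}{A}\,\xi\in\mathbb Z^d .
$$
The hyperplanes $u\cdot\xi=jA$, $j\in\mathbb Z$, are at most $2\sqrt n$ apart. Since $\xi$ is primitive, each contains a coset of $\xi^\perp\cap\mathbb Z^d$. That lattice contains $d-1$ independent vectors of the form $\xi_i\mathbf e_j-\xi_j\mathbf e_i$, each of length at most $\sqrt n$. So every point of $\mathbb R^d$ lies within $C\sqrt n$ of $L$. For a general fraction, take instead $\omega_1=\mathbf e_1$ and $L=A\mathbb Z^d$.

Some reflection maps $\omega_1$ to $\omega_0$. Approximate its unit normal to within $C/Z$ by $k/|k|$, where $k\in\mathbb Z^d$ and $0<|k|\le CZ$. The integer matrix $\mathsf S=|k|^2I-2kk^{\mathsf T}$ is $|k|^2$ times a reflection.

Put $\omega=\mathsf S\omega_1/|k|^2$, and let $q=h\mathsf Su$ be the point of $h\mathsf SL$ nearest to $q_0$. Both distance bounds hold. Since $(q\cdot\omega)\omega=h\mathsf S\big((u\cdot\omega_1)\omega_1\big)$, so does the lattice condition. ∎

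**Lemma 4.4.** *Let $1<\vartheta<2$ and $0<\varepsilon<1/10$, and put $\eta=H^{-\sigma+5\varepsilon}$. For all large powers of two $H$, every point of $[\vartheta-\eta,\vartheta+\eta]$ lies within $C\eta H^{-\varepsilon}$ of an available fraction with $n\le2H$, in each of the following cases:*

1. *$\sigma=1$ and $\vartheta$ is arbitrary;*
2. *$d=3$, $\vartheta$ is irrational and $\sigma=\sigma(e)$;*
3. *$d=2$, $\sigma=2$ and $\vartheta$ lies outside a null set.*

*Proof.* Let $\mathcal N$ be the set of integers in $[H,H+H^{1-\varepsilon}]$ of the form $|\xi|^2$ with $\xi$ primitive. For $d=3$, it contains every $n\equiv2\pmod4$ in this interval. Indeed, by the Legendre–Gauss theorem, every $n\not\equiv0,4,7\pmod 8$ is the squared length of a primitive vector in $\mathbb Z^3$ [9].

For $d=2$, the disc $|\xi|^2\le H$ contains $6H/\pi+O(\sqrt H\log H)$ primitive vectors. Each $n\le 2H$ has at most $H^{o(1)}$ representations as a sum of two squares. So $|\mathcal N|\ge H^{1-\varepsilon-o(1)}$.

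Put $\lambda=\eta H^{1-\varepsilon}=H^{1-\sigma+4\varepsilon}$. It suffices to show that each interval
$$
I_i=[i\lambda,(i+1)\lambda],\qquad|i|\le H^\varepsilon,
$$
contains a number $A-n\vartheta$ with $A\in\mathbb Z$ and $n\in\mathcal N$. Such a number gives $A/n-\vartheta=(i+O(1))\,\eta H^{-\varepsilon}$. In case 1 the claim is clear, because $\lambda\ge1$.

In case 2 we may assume $\mu(e)<\infty$. Let $H'=\lfloor H^{1-\varepsilon}/4\rfloor$. Dirichlet's theorem gives coprime $a,r$ with $1\le r\le H'$ and $|4\vartheta-a/r|\le1/(rH')$.

Take $r$ consecutive integers $n\equiv2\pmod4$ in $\mathcal N$. Modulo $1$, the points $n\vartheta$ lie within $1/r$ of $r$ equally spaced points, so they meet every closed arc of length $3/r$. For any $\mu'>\mu(e)$ we have $|4\vartheta-a/r|\ge cr^{-\mu'}$, and hence $r\ge cH^{(1-\varepsilon)/(\mu'-1)}$. Since $\sigma-1=1/(\mu(e)-1)\le1$, a choice of $\mu'$ close to $\mu(e)$ gives $3/r\le\lambda$ for large $H$.

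In case 3, let $Y(\vartheta)$ be the number of $n\in\mathcal N$ with $-n\vartheta\in I_i$ modulo $1$. For $\vartheta$ uniform in $[1,2]$, its mean is $\lambda|\mathcal N|$. The $k$-th Fourier coefficient of $\mathbf 1_{I_i}$ has modulus at most $\min(\lambda,1/|k|)$. With $g=\gcd(n,n')$, the covariance of the terms $n$ and $n'$ is therefore at most
$$
\sum_{k\ne0}\min\Big(\lambda,\frac g{|k|H}\Big)^2\le\frac{4\lambda g}{H}.
$$
Since $\sum_{n,n'\le2H}\gcd(n,n')\le CH^2\log H$, the variance of $Y$ is at most $C\lambda H\log H$. By Chebyshev's inequality, $Y=0$ on a set of measure at most $H^{-2\varepsilon+o(1)}$. We sum over $i$ and apply Borel–Cantelli along the powers of two. ∎

*Proof of the lower bounds in Theorem 2.1.* Fix a small rational $\varepsilon>0$, and put $Z=h^{-\varepsilon}$. If $e$ is rational, take $\eta=0$. Otherwise, let $H$ be a power of two comparable to $h^{-2+10\varepsilon}$, and take $\eta=h^{2\sigma-O(\varepsilon)}$ from the appropriate case of Lemma 4.4.

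We claim that the grid collisions are $Ch^\varepsilon$-dense in $X_R$ for every $R\ge2$. Given $(\omega_0,q_0,s_0)$, first move $q_0$ and $s_0$ a distance $C'h^\varepsilon$ away from the boundary. Lemma 4.4 gives $s$ near $s_0$ such that $\vartheta+\eta s$ is available with $n\le2H$. In the rational case we keep $s=s_0$. Lemma 4.3 then gives $\omega$ and $q$. Its bound on $|q-q_0|$ is $O(h^{3\varepsilon})$, which proves the claim.

Proposition 4.1 now applies with $R=h^{-\varepsilon_1}$ for any $0<\varepsilon_1<\varepsilon/K$. The resulting family has every order if $e$ is rational, and order $4\sigma-O(\varepsilon)$ otherwise. Letting $\varepsilon\to0$ completes the proof. Taking $\varepsilon_1$ small also proves the remark in Section 2. ∎

### 4.3. Grid collisions on a generic lattice

On a generic lattice the ratios $z\cdot q/|z|^2$ are no longer fractions with small denominators. The following lemma, proved in Appendix A, shows that they are spread almost as finely as their number allows.

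**Lemma 4.5.** *Let $0<\varepsilon<1$ and $\eta=h^{2d-\varepsilon}$. There is $\varepsilon'>0$, depending only on $\varepsilon$ and $d$, such that the following holds for every $\vartheta\in(1,2)$. For almost every lattice and all small dyadic $h$, the grid collisions are $Ch^{\varepsilon'}$-dense in $X_R$ whenever $2\le R\le h^{-\varepsilon'/2}$.*

*End of the proof of Theorem 2.2(2).* Scaling $z$ and $q$ by a common factor does not change $\omega$ or $s$. The density statement therefore extends to all small $h$, with the value of $\eta$ of a neighboring dyadic mesh. Proposition 4.1, with $R=h^{-\varepsilon_1}$ and $\varepsilon_1$ small, gives order $4d-2\varepsilon$. Letting $\varepsilon\to0$ along a sequence shows that $p^*\ge4d$.

The exceptional sets in Appendix A are jointly measurable in $(\mathsf G,\vartheta)$. By Fubini's theorem, a single lattice therefore works for almost every $e$. The grids $h\Gamma\cap B_R$ do not depend on $e$ and have $O(h^{-d(1+\varepsilon_1)})$ nodes. Hence the exponent $4$ in part 1 is sharp. ∎

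## 5. The time-dependent problem

For nonnegative $f_0\in\mathcal S$, let $f\in C^1([0,\infty);\mathcal S)$ be the nonnegative solution given in Appendix B. Let $f_h$ solve $\dot f_h=\mathcal Q_h(f_h)$ with $f_h(0)=f_0|_{\Lambda_h}$. It is nonnegative by (A1), and it exists for all times by conservation of mass. Put
$$
\|g\|_h=h^d\sum_{v\in\Lambda_h}\langle v\rangle^2|g(v)| .
$$

**Theorem 5.1.** *Consider any case in which Theorem 2.1 or Theorem 2.2(2) determines $p^*$. If $p<p^*$, there is an admissible family such that, for every nonnegative $f_0\in\mathcal S$, every $t_0>0$ and all small $h$,*
$$
\|f_h(t)-f(t)\|_h\le C(f_0,t_0)\,t\,h^p\qquad(0\le t\le t_0). \tag{5.1}
$$
*If $p>p^*$, no admissible family has this property.*

*Proof.* Suppose that (5.1) holds. Dividing by $t$ and letting $t\to0$ gives $\|E(f_0)\|_h\le Ch^p$ for every $f_0\in\mathcal F$. Along a sequence $h\to0$, the lower bounds of Section 3 hold at all the nodes in $B_1$. There are at least $ch^{-d}$ such nodes, so $p\le p^*$.

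Conversely, since $p^*\ge4$, we may assume $3<p<p^*$. Take a family (4.1) of order larger than $p$, with $R=h^{-\varepsilon_1}$. If $\varepsilon_1$ is small, then $\|E(f(t))\|_h\le Ch^p$ on $[0,t_0]$, and $h^{p-d}R^{d+4}\to0$.

Put $g=f_h-f$ and $\Sigma=(f_h+f)\mathbf 1_{B_{R/2}}\ge0$. Polarize (4.4) and test with $\phi=\operatorname{sgn}(g)\langle\cdot\rangle^2$. Since no collision increases the energy, for almost every $t$ we have
$$
\frac d{dt}\|g\|_h\le h^d\sum_v|g(v)|\sum_jc_j\,\Sigma(v+q_j)\langle v+q_j\rangle^2+Ch^p .
$$
As long as $\|g\|_h\le h^dR^{-d-4}$, we have $\Sigma\le C\langle\cdot\rangle^{-d-4}$. By (4.3), the right side is then at most $C\|g\|_h+Ch^p$. Gronwall's inequality gives (5.1) on this time interval. For small $h$, the bound (5.1) is strictly below $h^dR^{-d-4}$, so the interval is all of $[0,t_0]$. ∎

## 6. Conclusion

For quadratic schemes on a cubic grid with constant restitution coefficient, positivity and the balance laws are compatible with spectral accuracy exactly when that coefficient is rational. In three dimensions its irrationality exponent gives the optimal order. No choice of rank, bandwidth or training procedure lets an admissible network (1.1) exceed this order. For almost every coefficient, a different grid fixed in advance can improve the rate up to $P^{-4}$, but no further.

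Several questions remain. We have not decided when a finite supremum $p^*$ is attained, nor found $p^*$ on the square grid for every irrational $e$. For velocity-dependent restitution we have proved only the upper bound. The constructions are asymptotic, and we make no claim about their efficiency on coarse grids. As with Godunov's theorem, schemes that use limiters or other non-quadratic operations lie outside the barrier.

## Appendix A. Density of grid collisions for generic lattices

*Proof of Lemma 4.5.* Fix a compact set $\mathcal K$ of positive definite matrices. Put $\tau=h^{\varepsilon'}$, where $\varepsilon'$ is small compared with $\varepsilon$. All exponents of $\tau$ below depend only on $d$. Let $S_0$ and $S_1$ be powers of two comparable to $h^{-\varepsilon/2}$ and $h^{-2d+\varepsilon/2}$. We write $\hat z=z/|z|$.

**Step 1: reduction to a counting problem.** Let $\mathsf G\in\mathcal K$ and $(\omega_0,q_0,s_0)\in X_R$. Move this point by $O(\tau)$ so that the following hold:

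- $s_0\in\tau\mathbb Z$;
- $q_0$ and $s_0$ are at distance at least $\tau$ from the boundary;
- with $\vartheta_0=\vartheta+\eta s_0$, the vectors $z_0=\mathsf G^{-1/2}x_0/\vartheta_0$ and $w_0=\mathsf G^{-1/2}y_0$ have lengths in $[\tau,1/\tau]$.

Here $x_0$ and $y_0$ are the components of $q_0$ parallel and orthogonal to $\omega_0$. Thus $z_0\cdot\mathsf Gw_0=0$.

Partition $\mathbb R^d$ into cubes of side $\tau^2$. Let $U$ and $U'$ be the triples of the cubes that contain $z_0$ and $w_0$. Call $(s_0,U,U')$ *active* for $\mathsf G$ if it arises in this way. As $\mathsf G$ ranges over $\mathcal K$, at most $\tau^{-C}$ such choices occur. For each of them, let
$$
\mathcal T=\{(z,w)\in U\times U':\ z\in h\mathbb Z^d,\ w+\vartheta_0z\in h\mathbb Z^d\}.
$$
This set does not depend on $\mathsf G$.

Suppose that some $(z,w)\in\mathcal T$ satisfies $|\hat z\cdot\mathsf G\hat w|\le1/S_1$, and put $q=w+\vartheta_0z$. Then
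$$
\Big|\frac{z\cdot\mathsf Gq}{z\cdot\mathsf Gz}-\vartheta_0\Big|\le\frac{C}{\tau^2S_1}\le\tau\eta .
$$
So the jump $\mathsf G^{1/2}z$ and the relative velocity $\mathsf G^{1/2}q$ define a grid collision within $O(\tau)$ of $(\omega_0,q_0,s_0)$.

Fix an even smooth $\phi\ge0$, supported in $[-1,1]$, with $\phi\ge1$ on $[-\frac12,\frac12]$. Put
$$
\phi_S(r)=S\phi(Sr),\qquad Y_S(\mathsf G)=\sum_{(z,w)\in\mathcal T}\phi_S(\hat z\cdot\mathsf G\hat w).
$$
It remains to show that $Y_{S_1}(\mathsf G)>0$ for all active choices, unless $\mathsf G$ lies in a small set.

**Step 2: the coarse scale.** Let the choice be active for $\mathsf G$. If $|z-z_0|\le c\tau^4$, the hyperplane $z\cdot\mathsf Gw=0$ passes within $\tau^2/2$ of $w_0$. The condition $|\hat z\cdot\mathsf G\hat w|\le1/(2S_0)$ holds in $U'$ on a slab of width $c\tau/S_0\gg h$ about this hyperplane. Counting lattice points by volume gives
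$$
Y_{S_0}(\mathsf G)\ge c\,\tau^{6d}h^{-2d}. \tag{A.1}
$$

**Step 3: nearly parallel vectors.** Let $L=2/(\tau h)$, and let $\Xi,\Xi'$ be any translates of $\mathbb Z^d$. We claim that the number of pairs of nonzero vectors in $(\Xi\cap B_L)\times(\Xi'\cap B_L)$ that make an angle at most $\varphi$ is bounded by
$$
\mathcal P(\varphi)=L^{o(1)}\big(\varphi L^{2d}+L^d\big).
$$
Cover the sphere by caps of radius $2\varphi$ with bounded overlap, and use $2ab\le a^2+b^2$ in each cap. This reduces the claim to the case $\Xi=\Xi'$, with angle $4\varphi$.

For such a pair $w,w'$, the difference $k=w'-w$ is an integer vector with $|w\wedge k|\le4\varphi L^2$. For fixed $k$, subtract one solution $w$ from all the others. The count is then at most the number of integer pairs $m,k\in B_{2L}$ with $|m\wedge k|\le8\varphi L^2$.

If $8\varphi L^2<1$, these vectors are parallel, and there are $O(L^d\log L)$ pairs. Otherwise, $m_1k_2-m_2k_1$ takes $O(\varphi L^2)$ values. By the divisor bound, each value arises from at most $L^{2+o(1)}$ choices of these four coordinates. The remaining coordinates contribute $O(L^{2d-4})$, and the claim follows.

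**Step 4: comparison of scales.** We have $\hat z\cdot\mathsf G\hat w=\operatorname{tr}(\mathsf G\mathsf N)$, where $\mathsf N=\frac12(\hat z\hat w^{\mathsf T}+\hat w\hat z^{\mathsf T})$ has norm comparable to $1$. The map that sends $(\hat z,\hat w)$ to the line through $\mathsf N$ is an immersion where $\hat z\ne\pm\hat w$.

On $U\times U'$, the directions $\hat z$ and $\hat w$ vary by $O(\tau)$. They are uniformly transversal, because the choice is active for some matrix in $\mathcal K$. Hence, if two elements of $\mathcal T$ have matrices $\mathsf N,\mathsf N'$ at angle $\varphi$, then the angles between $z,z'$ and between $w,w'$ are $O(\varphi)$. We apply Step 3 first to $z,z'$ and then to $w,w'$. This shows that at most $C\mathcal P(\varphi)^2$ pairs of elements have angle at most $\varphi$.

Let $\chi\ge\mathbf 1_{\mathcal K}$ be smooth and compactly supported, and put $\psi_S=\phi_{2S}-\phi_S$. For a pair at angle $\varphi$,
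$$
\Big|\int\chi(\mathsf G)\,\psi_S(\operatorname{tr}\mathsf G\mathsf N)\,\psi_S(\operatorname{tr}\mathsf G\mathsf N')\,d\mathsf G\Big|\le CS\min\{1,(S\varphi)^{-3}\}.
$$
The bound $CS$ follows from $\|\psi_S\|_\infty\le CS$ and $\|\psi_S\|_1\le C$. For the other bound, the two traces have a joint density under $\chi\,d\mathsf G$ whose second derivatives are $O(\varphi^{-3})$. The function $\psi_S$ is even, has mean zero and is supported in $[-1/S,1/S]$. Taylor's formula therefore gives $O(S^{-2}\varphi^{-3})$.

Summing over dyadic ranges of $\varphi$, we obtain
$$
\int_{\mathcal K}|Y_{2S}-Y_S|^2\,d\mathsf G\le CS\sum_{i\ge0}2^{-3i}\,\mathcal P(2^i/S)^2\le\tau^{-C}h^{-4d}\big(S^{-1}+Sh^{2d}\big).
$$
There are $O(\log(1/h))$ dyadic scales between $S_0$ and $S_1$. Hence
$$
\int_{\mathcal K}|Y_{S_1}-Y_{S_0}|^2\,d\mathsf G\le\tau^{-C}h^{-4d+\varepsilon/2}.
$$

By (A.1) and Chebyshev's inequality, the matrices for which a given choice is active and $Y_{S_1}=0$ lie in a set of measure at most $\tau^{-C}h^{\varepsilon/2}$. If $\varepsilon'$ is small, the union over all choices has measure at most $h^{\varepsilon/4}$. We apply Borel–Cantelli along the dyadic $h$, and exhaust the positive definite matrices by compact sets $\mathcal K$. ∎

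## Appendix B. Smooth solutions

We recall the standard argument that gives a nonnegative solution $f\in C^1([0,\infty);\mathcal S)$ for constant $e$ and nonnegative $f_0\in\mathcal S$. Write $\|g\|_{(k)}=\int|g|\langle v\rangle^k\,dv$.

Replace $b$ by $b\mathbf 1_{|q|\le n}$. The operator is then a bounded bilinear map on every polynomially weighted space $W^{m,1}$. Hence there is a local nonnegative solution, and $\|f\|_{(2)}$ does not increase.

For an integer $k\ge2$, the energy inequality gives
$$
\langle v+z\rangle^{2k}+\langle v_*-z\rangle^{2k}\le\big(\langle v\rangle^2+\langle v_*\rangle^2\big)^k .
$$
Since $b\le C(\langle v\rangle+\langle v_*\rangle)$, it follows that $\frac d{dt}\|f\|_{(2k)}\le C_k\|f\|_{(2)}\|f\|_{(2k)}$.

The operator commutes with translations, so it obeys Leibniz's rule. Testing the equation for $\partial^jf$ with $\operatorname{sgn}(\partial^jf)\langle v\rangle^{2k}$ gives
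$$
\frac d{dt}\|\partial^jf\|_{(2k)}\le C\|f\|_{(2k+1)}\|\partial^jf\|_{(2k)}+C\sum_{0<i<j}\|\partial^if\|_{(2k+1)}\|\partial^{j-i}f\|_{(2k+1)} .
$$
By induction on $|j|$, all these norms are bounded on bounded time intervals, uniformly in $n$. The truncated solutions are therefore global. By Sobolev embedding and the Arzelà–Ascoli theorem, a subsequence converges in $C([0,t_0];\mathcal S)$ for every $t_0$. Its limit is the required solution.
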